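\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\Imp}{\mathit{IMP}}

\title{Short Proofs for Limited Voting in Party-List Elections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Limited Voting (LV) fills $k$ seats by counting ballots that name exactly $l$
candidates each. Venema-Los, Christoff and Grossi gave a formula for the
diversity that LV gains over approval voting when each party's supporters cast a
common ballot, and derived the diversity guarantee $\lceil k/l\rceil/k$. We
obtain both results from one observation about a losing candidate, which applies
to both rules and to every way of breaking ties. We assume that each party has
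at least $l$ candidates, as the original proofs tacitly do, and we correct an
index in the formula. Counterexamples show that both changes are needed. The same
observation gives a short proof of their theorem that spreading votes evenly over
lower quotas is an approximate equilibrium, provided each party's lower quota
lies between $l$ and its number of candidates.
\end{abstract}

\section{Introduction}

Under Limited Voting (LV), every voter names $l$ candidates, and the $k\ge l$
candidates named most often form the committee. The purpose of the limit is to
keep the largest group from taking all seats, as it can under approval voting
(AV). Venema-Los, Christoff and Grossi \cite{VCG} quantify this effect in
\emph{broadcasted party-list elections}, where voters support disjoint parties
and follow their party's order of candidates. Their main result
\cite[Theorem~1]{VCG} is a formula for the \emph{CC-improvement}: the number of
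voters with a representative under LV, divided by that number under AV. This
paper gives a more direct route to that formula and to the other theorems of
\cite{VCG}.

\paragraph{Motivation}
The original proofs follow each rule as it fills the committee, and then
optimize over party sizes or over ways of spreading votes. None of this is
necessary, as the case without ties between parties already shows.

\begin{example}\label{ex:distinct}
Let parties $P_1,\dots,P_g$ have $n_1>\dots>n_g$ voters and at least $l$
candidates each, and let the voters of a party cast a common ballot. Under either
rule, $P_t$ gets a seat if and only if fewer than $k$ candidates have more than
$n_t$ votes. This condition reads $(t-1)l<k$ for LV, and $\sum_{i<t}|P_i|<k$ for
AV. Summing $n_t$ over the indices that satisfy it gives the numerator and the
denominator of the CC-improvement.
\end{example}

To allow ties, we look at a single candidate who is \emph{not} elected. Every
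seat costs at least as many votes as that candidate received, and the bounds we
need follow by counting.

\paragraph{Contribution}
In Section~\ref{sec:div} we prove the CC-improvement formula and the guarantee
$\lceil k/l\rceil/k$ \cite[Theorems~1 and~5]{VCG} for broadcasted party-list
elections in which every party has at least $l$ candidates. One lemma serves both
rules. The guarantee then becomes a comparison of two averages, with no
optimization and no limit. We also give a brief proof that the guarantee over all
elections is $0$ \cite[Theorem~4]{VCG}. In Section~\ref{sec:games} we prove the
equilibrium theorem \cite[Theorem~14]{VCG}, under its original bounds on the lower
quotas, without determining any best response.

Theorems~1 and~5 of \cite{VCG} are false as printed
(Examples~\ref{ex:index} and~\ref{ex:short}), so what we prove are corrected
statements. Both corrections follow the original proofs, which take $l$
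candidates from each party and use the index $s$ for the number of parties that
AV represents. The original proof of Theorem~1 is itself brief, but its
description of the winners need not hold when parties tie.
Example~\ref{ex:distinct} replaces it in the tie-free case. The additional lines
in Section~\ref{sec:imp} cover ties and also supply the guarantee.

\section{Related work}

The closest work is \cite{VCG}, together with its workshop version \cite{VCG23}.
The model and, apart from the corrections, the results are due to these authors.
We know of no other proofs of their theorems. The CC-score is named after
Chamberlin and Courant \cite{CC}. The CC-guarantee comes from Lackner and Skowron
\cite{LS}, who show that it is $1/k$ for AV by comparing an optimal committee
with the most approved candidate. Our averaging step applies their idea to
several parties at once.

Bounding the number of seats by the votes needed to pay for them is a classical
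argument, used by Droop \cite{Droop} to justify his quota. Dodgson \cite{Dodgson}
studied how a party should divide its votes under LV. Janson
\cite[Section~5]{Janson} gives a modern account of the resulting thresholds, and
Cox \cite{Cox} relates optimal party strategies for $l=1$ to the D'Hondt method.
Lemma~\ref{lem:price} below is this classical count, arranged to handle integer
votes and ties. No result from the literature is used in our proofs.

\section{Preliminaries}

We use the model of \cite{VCG}. An \emph{election} $E$ has $n\ge1$ voters, a
candidate set $C$, and integers $1\le l\le k\le|C|$. Voter $v$ approves
$A_v\subseteq C$ and casts a ballot $L_v\subseteq C$ of size $l$, with
$L_v\subseteq A_v$ if $|A_v|\ge l$ and $A_v\subset L_v$ otherwise. The
\emph{votes} of a candidate are counted from the sets $L_v$ under LV, and from
the sets $A_v$ under AV.

\begin{definition}[Winners]
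A set of candidates is a \emph{top set} if no candidate outside it has more votes
than a candidate inside it. A \emph{winner} is a top set of size $k$, or
equivalently a set of $k$ candidates with the largest vote total. We write
$LV(E)$ and $AV(E)$ for the sets of winners of the two rules.
\end{definition}

Adding a best outsider to a top set, or removing a worst member, leaves a top
set. So a top set of size at most $k$ lies in a winner, and one of size at least
$k$ contains a winner.

In a \emph{party-list election}, any two approval sets are equal or disjoint. The
distinct approval sets $P_1,\dots,P_g$ are the \emph{parties}, and they have
$n_1\ge\dots\ge n_g\ge1$ voters. We put $n_i=0$ for $i>g$ and write
\[
  \sigma(t)=n_1+\dots+n_t, \qquad r=\lceil k/l\rceil .
\]

\begin{definition}[Broadcasted party-list elections]
A party-list election is \emph{broadcasted} if there is a linear order on $C$ in
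which, for each voter $v$, the members of $A_v\cap L_v$ precede those of
$A_v\setminus L_v$. We write $BP^*$ for the class of broadcasted party-list
elections with $|P_i|\ge l$ for all $i$.
\end{definition}

In an election from $BP^*$, both rules give $n_i$ votes to each member of a
nonempty set $B_i\subseteq P_i$, and no votes to candidates outside these sets.
Under AV we have $B_i=P_i$, and under LV we have $|B_i|=l$.

\section{Diversity}\label{sec:div}

The \emph{CC-score} $s_{CC}(W)$ of a committee $W$ is the number of voters who
approve some member of $W$. In a party-list election it is the sum of $n_i$ over
the parties that $W$ meets.

\subsection{CC-improvement}\label{sec:imp}

\begin{definition}[CC-improvement]
The \emph{CC-improvement} of an election $E$ is
\[
 \Imp_{CC}(E)=\frac{\min_{W\in LV(E)}s_{CC}(W)}{\max_{W\in AV(E)}s_{CC}(W)} .
\]
\end{definition}

\begin{lemma}\label{lem:loser}
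Let $E\in BP^*$, and let $W$ be an AV or LV winner that meets exactly $t$
parties. These parties have $n_1,\dots,n_t$ voters, so $s_{CC}(W)=\sigma(t)$. If
$W$ is an LV winner, then $s_{CC}(W)\ge\sigma(r)$.
\end{lemma}

\begin{proof}
This is clear if $t=g$. Otherwise, take any party $P_j$ that $W$ misses. A
candidate with $n_j$ votes has lost, so every member of $W$ lies in some $B_i$
with $n_i\ge n_j$. Hence the parties met are $t$ most popular ones. Under LV
their sets $B_i$ contain $tl$ candidates in all, so $k\le tl$, that is, $t\ge r$.
\end{proof}

\begin{theorem}[{\cite[Theorem~1]{VCG}}, corrected]\label{thm:imp}
For every $E\in BP^*$,
\[
 \Imp_{CC}(E)=\frac{\sigma(r)}{\sigma(s)}
 =\frac{\sum_{i=1}^{\min(\lceil k/l\rceil,g)}n_i}{\sum_{i=1}^{s}n_i},
\]
where $s$ is the largest number of parties met by an AV winner. Explicitly, $s$
is the largest $t\le g$ such that
\begin{equation}\label{eq:s}
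  t+\sum_{i:\,n_i>n_t}\bigl(|P_i|-1\bigr)\le k .
\end{equation}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:loser}, the denominator is $\sigma(s)$ and the numerator is at
least $\sigma(r)$. This bound is attained: either $g\le r$ and $\sigma(r)=n$, or
the top set $B_1\cup\dots\cup B_r$ contains an LV winner.

The left side of \eqref{eq:s} counts all candidates with more than $n_t$
approvals, plus one from each remaining party among $P_1,\dots,P_t$. These form a
top set for AV, so if \eqref{eq:s} holds, some AV winner meets at least $t$
parties. Conversely, by the lemma, an AV winner meeting exactly $t$ parties has a
member with $n_t$ approvals. It therefore contains every party with $n_i>n_t$ in
full, which gives \eqref{eq:s}.
\end{proof}

When the $n_i$ are distinct, \eqref{eq:s} is the condition $\sum_{i<t}|P_i|<k$ of
Example~\ref{ex:distinct}. The statement in \cite{VCG} instead takes the largest
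$t$ with $\sum_{i\le t}|P_i|\le k$, and it omits the assumption $|P_i|\ge l$.
Neither can be kept.

\begin{example}\label{ex:index}
Take two parties with two candidates each, and let $l=1$. If $k=3$ and
$(n_1,n_2)=(2,1)$, both rules represent everyone. The improvement is $1$, whereas
the printed formula gives $3/2$. If $k=2$ and $(n_1,n_2)=(1,1)$, then the LV
winner and the best AV winner both represent everyone. The improvement is again
$1$, whereas the printed formula gives $2$.
\end{example}

\begin{example}\label{ex:short}
Let $k=l=2$. Take four one-candidate parties with $5,4,3,2$ voters, and two
candidates $d,d'$ whom nobody approves. The voters of $P_1$ and $P_4$ complete
their ballots with $d$, and the others with $d'$. This election is broadcasted.
Its only LV winner is $\{d,d'\}$, whose CC-score is $0$. So, if parties may have
fewer than $l$ candidates, both the improvement and the guarantee below can
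be $0$.
\end{example}

\subsection{CC-guarantee}

The \emph{CC-guarantee} of LV on a class of elections with committee size $k$ is
the infimum, over that class, of
\[
 \frac{\min_{W\in LV(E)}s_{CC}(W)}{\max_{W\subseteq C,\,|W|=k}s_{CC}(W)} .
\]
For the upper bounds we use elections in which every candidate has exactly one
vote, so that every committee wins.

\begin{theorem}[{\cite[Theorem~4]{VCG}}]
For any $k$ and $l$, the CC-guarantee of LV over all elections is $0$.
\end{theorem}

\begin{proof}
Take one party with $x$ voters and $xl$ candidates, another with $k$ voters and
$kl$ candidates, and pairwise disjoint ballots. A committee inside the second
party wins with CC-score $k$, while the optimum is at least $x$. Let
$x\to\infty$.
\end{proof}

\begin{theorem}[{\cite[Theorem~5]{VCG}}, corrected]\label{thm:guar}
For given $k$ and $l$, the CC-guarantee of LV on $BP^*$ is $\lceil k/l\rceil/k$.
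If $l$ may vary, it is $1/k$. Both values are attained.
\end{theorem}

\begin{proof}
A committee meets at most $k$ parties, so it scores at most $\sigma(k)$. By
Lemma~\ref{lem:loser}, an LV winner scores at least $\sigma(r)$, and
$\sigma(r)/r\ge\sigma(k)/k$ because the $n_i$ are nonincreasing. So the ratio is
at least $r/k$. Equality holds for $k$ parties with one voter and $l$ candidates
each, where a committee within $r$ parties wins and the optimum is $k$. Finally,
$r$ takes its least value $1$ at $l=k$.
\end{proof}

\section{Limited Voting Games}\label{sec:games}

We now drop the broadcasting order and let parties instruct their voters one by
one.

\begin{definition}[LV-game]
Fix $C$, $k$, $l$ and party-list approval sets. The players are the parties. A
strategy of $P_i$ assigns to each of its $n_i$ voters an arbitrary $l$-element
subset of $C$. The utility $U_i(S)$ of a strategy profile $S$ is the minimum of
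$|W\cap P_i|$ over the LV winners $W$. The profile is an \emph{$\epsilon$-Nash
equilibrium} if no party can raise its utility by more than $\epsilon$ by
changing only its own strategy.
\end{definition}

\begin{definition}[Lower quota strategies]
Let $q_i=\lfloor kn_i/n\rfloor$, and suppose that $l\le q_i\le|P_i|$. A
\emph{lower quota strategy} of $P_i$ places all its $ln_i$ votes on a set
$X_i\subseteq P_i$ of size $q_i$, giving each member $\lfloor ln_i/q_i\rfloor$ or
$\lceil ln_i/q_i\rceil$ votes.\footnote{This is the strategy described in words
in \cite{VCG} and used in the proofs there. The formula in Definition~7 of that
paper omits the factor $l$ and does not fix the size of $X_i$.}
\end{definition}

Such a strategy exists: run cyclically through $X_i$ and give each voter the next
$l$ names. Let $p=ln/k$ be the number of votes cast per seat. Since
$q_i\le kn_i/n$, a lower quota strategy gives every member of $X_i$ at least
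$\lfloor p\rfloor$ votes. Again we consider a candidate who loses.

\begin{lemma}\label{lem:price}
Let $X,Z\subseteq C$ be disjoint. Suppose that every member of $X$ has at least
$\lfloor p\rfloor$ votes, and that $Z$ has at most $lz$ votes in total. Then some
LV winner $W$ satisfies $X\subseteq W$ or $|W\cap Z|\le\lfloor kz/n\rfloor$.
\end{lemma}

\begin{proof}
Form $W$ by breaking ties against $Z$. If a member of $X$ loses, then each member
of $W\cap Z$ has at least $\lfloor p\rfloor+1>p$ votes, so
$|W\cap Z|\le lz/p=kz/n$.
\end{proof}

We first note what a party can secure on its own. This is not needed for the
theorem that follows.

\begin{proposition}[{\cite[Proposition~11]{VCG}}]
If $l\le q_i\le|P_i|$ and $P_i$ plays a lower quota strategy, then some LV winner
contains $X_i$, whatever the other parties do.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:price} with $X=X_i$, $Z=C\setminus X_i$ and $z=n-n_i$. The
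second alternative gives $|W\setminus X_i|\le k-q_i$, which also forces
$X_i\subseteq W$.
\end{proof}

\begin{theorem}[{\cite[Theorem~14]{VCG}}]\label{thm:nash}
Suppose that $l\le q_i\le|P_i|$ for all $i$. Every profile $S$ of lower quota
strategies is an $\epsilon$-Nash equilibrium for $\epsilon=k-\sum_jq_j$.
\end{theorem}

\begin{proof}
Suppose first that $p\ge1$. Under $S$, the candidates with votes are exactly the
members of the sets $X_j$. There are at most $k$ of them, so they belong to every
winner, and $U_i(S)\ge q_i$. After any deviation by $P_i$, apply
Lemma~\ref{lem:price} with $X=\bigcup_{j\ne i}X_j$, $Z=P_i$ and $z=n_i$. This is
allowed because the other parties vote only for their own candidates. Some winner
then gives $P_i$ at most $k-|X|=q_i+\epsilon$ seats, or at most $q_i$ seats.
Either way, $P_i$ gains at most $\epsilon$.

If $p<1$, there are fewer votes than seats, so under any profile the winners are
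the committees that contain all candidates with votes. Thus
$U_i=\max(a,\,k-|C\setminus P_i|)$, where $a$ is the number of members of $P_i$
with votes. After a deviation by $P_i$ we have $a\le ln_i$. Under $S$ we already
have $a=ln_i$, because $ln_i<kn_i/n$ implies $ln_i\le q_i$. So $P_i$ gains
nothing.
\end{proof}

\section{Conclusions}

The representation bounds for LV come from comparing the elected candidates with
one who lost. In broadcasted elections with at least $l$ candidates per party,
this comparison shows that the represented parties are the most popular ones, and
that there are at least $\min(\lceil k/l\rceil,g)$ of them. Against lower quota
strategies, it shows that a party must pay more than $ln/k$ votes per seat to be
sure of displacing a rival's candidate.

Parties with fewer than $l$ candidates call for a different treatment. By
Example~\ref{ex:short}, a positive guarantee for them requires further
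assumptions, for instance on where their surplus votes go. It would be useful to
know which natural assumptions suffice.

\begin{thebibliography}{9}

\bibitem{CC}
J.~R. Chamberlin and P.~N. Courant.
Representative deliberations and representative decisions: Proportional
representation and the Borda rule.
\emph{American Political Science Review}, 77(3):718--733, 1983.

\bibitem{Cox}
G.~W. Cox.
SNTV and d'Hondt are `equivalent'.
\emph{Electoral Studies}, 10(2):118--132, 1991.

\bibitem{Dodgson}
C.~L. Dodgson.
\emph{The Principles of Parliamentary Representation}.
Harrison and Sons, London, 1884.

\bibitem{Droop}
H.~R. Droop.
On methods of electing representatives.
\emph{Journal of the Statistical Society of London}, 44(2):141--202, 1881.

\bibitem{Janson}
S.~Janson.
Thresholds quantifying proportionality criteria for election methods.
arXiv:1810.06377, 2018.

\bibitem{LS}
M.~Lackner and P.~Skowron.
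Utilitarian welfare and representation guarantees of approval-based multiwinner
rules.
\emph{Artificial Intelligence}, 288:103366, 2020. arXiv:1801.01527.

\bibitem{VCG23}
M.~Venema-Los, Z.~Christoff, and D.~Grossi.
Limited voting for more diversity?
Workshop paper, COMSOC, 2023.

\bibitem{VCG}
M.~Venema-Los, Z.~Christoff, and D.~Grossi.
Limited voting for better representation?
In \emph{ECAI 2024}, pages 3509--3516. IOS Press, 2024.
Statements and numbering refer to arXiv:2407.17973.

\end{thebibliography}

\end{document}
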